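# Evidence for Approximate Fit: Growth Rates of Bayes Factors for Kullback-Leibler Information under Dirichlet Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fit of a family of distributions can be judged by the Bayes Factor for the hypothesis that its Kullback-Leibler information from the truth is at most a given tolerance. We find how fast this Bayes Factor grows when the hypothesis holds with room $\Delta>0$ to spare. For counts and a Dirichlet Process prior, under regularity conditions on the base measure and the family, its logarithm is almost surely asymptotic to $2\sqrt{nt}$ if and only if a second moment is finite. The constant $t$ is explicit, and equals $\Delta$ in the Poisson case. When the null consists of the base measure alone, with a regular tail, and a third moment is finite, we determine the Bayes Factor up to a factor $1+o(1)$. Given a fifth moment, the mixture of Dirichlet Processes used by Viele (2007) for the Poisson family has a different rate, which involves the number of distinct observations. Finally, we treat a conjugate Dirichlet Process Mixture of normals with fixed hyperparameters, at a true density with bounded variation and all moments finite. There the Bayes Factor for approximate normality is asymptotic to a constant times $n^\alpha$, where $\alpha$ is the shape of the prior on the variances.

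**Keywords:** Goodness of Fit, Kullback-Leibler Information, Bayes Factor, Large Deviations

## 1 Introduction

A statistical model is seldom exactly right, so it is natural to ask whether it is close enough. Viele (2007) makes this precise through
$$\kappa(P)=\inf_{\theta\in\Theta}KL(P,D_\theta),$$
the Kullback-Leibler (KL) information between a distribution $P$ and a family $D_\Theta$. He gives $P$ a nonparametric prior and proves a consistency theorem for discrete data. He also notes that the prior and posterior distributions of $\kappa$ give a Bayes Factor $B_n$ for $H_0:\kappa\le a$ against $H_1:\kappa>a$, and he reports such Bayes Factors for two datasets.

Our goal is to determine how much evidence $n$ observations can supply for $H_0$ when it is true. Write $\kappa_0$ for the true value of $\kappa$, and suppose $\Delta=a-\kappa_0>0$. On a finite sample space $B_n$ grows exponentially in $n$. On the spaces for which the method was designed it does not. Under the conditions of Sections 3 and 4 we obtain the following rates, where $K_n$ is the number of distinct observations.

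| Null family | Prior | Growth |
|---|---|---|
| Poisson | Dirichlet Process with Poisson base measure | $\ln B_n\sim2\sqrt{n\Delta}$ |
| Poisson | The same, with an exponential prior of rate $r$ on the base mean | $\ln B_n\sim\sqrt{8n\Delta\ln(K_n+1+r)/\ln n}$ |
| Normal | Dirichlet Process Mixture with fixed normal-inverse gamma base measure of shape $\alpha$ | $B_n\sim Cn^\alpha$ |

In each case the remaining doubt about the model concerns a region where nothing has been observed.

General theorems on Bayes Factors identify the limit of $n^{-1}\ln B_n$ (Walker, Damien, and Lenk 2004; Chatterjee, Maitra, and Bhattacharya 2020). That limit is zero here, so they do not give the rate. Finer results, such as those of Hairault, Robert, and Rousseau (2022), concern exact parametric hypotheses. Rousseau (2007) studies the approximation of interval hypotheses, and Johnson and Rossell (2010) discuss unequal rates of evidence in parametric tests.

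For Dirichlet posteriors, Ganesh and O'Connell (2000) prove a large deviation principle at speed $n$ on compact spaces. Belomestny et al. (2023) and Perrault et al. (2024) give sharp bounds for bounded linear functionals. These results do not reach $\kappa$, which is nonlinear and unbounded on every neighborhood of the truth. The closest work we know is that of Ray and van der Vaart (2021), who show that the posterior Laplace transform of a linear functional at scale $\sqrt n$ is sensitive to the tails of the base measure.

Two ideas behind our results are classical. One is that data can bound such functionals from below but not uniformly from above (Donoho 1988). The other is that a heavy-tailed sum becomes large through a single term (Nagaev 1969).

Section 2 sets up the problem. Section 3 treats discrete distributions and Section 4 continuous data. Section 5 discusses the results, and the proofs are in the Appendix.

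## 2 Method

### 2.1 The Bayes Factor

Let $Y_1,Y_2,\ldots$ be independent with distribution $P_0$, and let $\kappa_0=\kappa(P_0)<a$. Write $\pi$ for the prior, $\pi_n$ for the posterior, and
$$R_n=\pi_n(\kappa>a).$$
The Bayes Factor is
$$B_n=\frac{\pi(\kappa>a)}{\pi(\kappa\le a)}\cdot\frac{1-R_n}{R_n}.$$
The first factor is finite and positive as soon as $0<R_n<1$ for some sample. Thus $B_n$ is asymptotic to a constant times $1/R_n$ whenever $R_n$ is positive and tends to zero. We state the results for $R_n$.

### 2.2 The Role of Unobserved Values

The following calculation is only a guide to the proofs. Suppose the null and the base measure are the same distribution $Q$. Let $i$ be an unobserved value with $u=\ln(1/q_i)$ large. Moving mass $w$ to $i$ raises $KL(P,Q)$ by about $wu$, and has posterior probability about $e^{-u-nw}$. The minimum of $u+nw$ subject to $wu=\Delta$ is $2\sqrt{n\Delta}$.

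The optimal $u$ has order $\sqrt n$. Ordinary fluctuations of order $n^{-1/2}$ in the rest of $P$ therefore change the exponent by a constant, and an exact result must account for them.

## 3 Discrete Distributions

### 3.1 Assumptions

All distributions in this section are on the nonnegative integers. We write $p_i$, $p_{0i}$, $q_i$, and $d_{i,\theta}$ for the masses of $P$, $P_0$, $Q$, and $D_\theta$. The counts are $n_i$, the empirical distribution is $\hat P_n$, and $u_i=\ln(1/q_i)$. The Dirichlet Process with base probability measure $Q$ and confidence parameter $\gamma>0$ is denoted $\mathrm{Dir}(Q\times\gamma)$ (Ferguson 1973). We use three conditions.

**(C1)** The $u_i$ are finite, $\liminf u_i/i>0$, and $u_{i+1}/u_i\to1$.

**(C2)** $\Theta$ is a metric space, each $d_{i,\theta}$ is positive and continuous in $\theta$, and $\ln(1/d_{i,\theta})/u_i\to\rho(\theta)\in(0,\infty)$ uniformly on compact sets.

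**(C3)** There is a compact $\Theta_0$ such that $KL(P,D_\theta)\ge a+1$ for all $\theta\notin\Theta_0$ and all $P$ in some total variation neighborhood of $P_0$.

Define
$$t=\sup_\theta\frac{a-KL(P_0,D_\theta)}{\rho(\theta)}.$$
Then $t>0$ because $\kappa_0<a$. Also $t<\infty$, by (C3) and the continuity of $\rho$ on $\Theta_0$.

### 3.2 Theoretical Results

**Theorem 3.1** *Assume (C1)–(C3) and let $\pi=\mathrm{Dir}(Q\times\gamma)$. If $\sum p_{0i}u_i^2<\infty$, then almost surely*
$$n^{-1/2}\ln R_n\to-2\sqrt t .$$
*If $\sum p_{0i}u_i^2=\infty$, then $\limsup n^{-1/2}\ln R_n=0$ almost surely.*

Proof: See Appendix.

The next result places this rate among those of other priors. Exponential growth is impossible for a prior with large support. Among sufficiently spread priors with mean $Q$, none gathers evidence more slowly than the Dirichlet Process, to first order. Let
$$\ell_n(P)=\prod_{i:n_i>0}(p_i/\hat p_i)^{n_i}=\exp\{-nKL(\hat P_n,P)\}.$$

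**Proposition 3.2** *Assume (C1)–(C3) and let $\pi$ be any prior.*

*(a) Suppose $\pi\{P:KL(P_1,P)<\delta\}>0$ for all $\delta>0$ and all $P_1=(1-w)P_0+w\delta_i$ with $0<w<1$. Then $n^{-1}\ln R_n\to0$ almost surely.*

*(b) Suppose $\pi$ has mean $Q$, $\sum p_{0i}u_i^2<\infty$, and $\ln\int\ell_n\,d\pi=o(\sqrt n)$ almost surely. Then $\limsup n^{-1/2}\ln R_n\le-2\sqrt t$ almost surely.*

Proof: See Appendix.

For a single null distribution we can find $R_n$ itself, and not only its logarithm. Let $\hat\kappa_n=KL(\hat P_n,Q)$, and let $\sigma_0^2\ge0$ be the variance of $\ln(p_{0Y}/q_Y)$ for $Y\sim P_0$.

**Theorem 3.3** *Let $D_\Theta=\{Q\}$ and $\pi=\mathrm{Dir}(Q\times\gamma)$, with all $q_i>0$. Suppose $u_{i+1}-u_i\sim s(u_i)$, where $s$ is positive, slowly varying, and bounded away from zero. If $\sum p_{0i}u_i^3<\infty$, then almost surely*
$$R_n\sim\frac{\gamma\sqrt\pi\,\Delta^{1/4}}{s(\sqrt n)\,n^{3/4}}\exp\left\{-2\sqrt{n(a-\hat\kappa_n)}-1-\kappa_0-\frac\Delta2+\frac{\sigma_0^2}{2\Delta}\right\}.$$

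Proof: See Appendix. (In $\sqrt\pi$, the symbol $\pi$ is the usual constant.)

Viele's default prior for counts is a mixture of Dirichlet Processes, and his consistency theorem does not cover it. The next theorem includes the prior used in his examples, where $r=0.2$ and $1/\gamma$ is half-normal.

**Theorem 3.4** *Let $D_\Theta$ be the Poisson family. Let $\theta$ be exponential with rate $r$, let $\gamma$ be independent of $\theta$ with any proper prior on $(0,\infty)$, and let $P\mid\theta,\gamma\sim\mathrm{Dir}(D_\theta\times\gamma)$. If $P_0\ne\delta_0$ has a finite fifth moment, then almost surely*
$$-\ln R_n\sim\sqrt{\frac{8\Delta\,n\ln(K_n+1+r)}{\ln n}}.$$

Proof: See Appendix.

### 3.3 Examples

Suppose $P_0\neq\delta_0$, and choose $k\ge1$ with $p_{0k}>0$. We have $KL(P,D_\theta)\ge p_k\ln(1/d_{k,\theta})-\ln2$. This gives (C3) for the Poisson and geometric families, since $d_{k,\theta}\to0$ at both ends of their parameter spaces.

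**Poisson family.** For Poisson $Q$ we have $\rho\equiv1$ and $t=\Delta$. The first-order rate in Theorem 3.1 then depends neither on $\gamma$ nor on the mean of $Q$. For a single Poisson null, Theorem 3.3 applies with $s(x)\sim\ln x$. It gives, for a constant $c$,
$$\ln B_n=2\sqrt{n(a-\hat\kappa_n)}+\tfrac34\ln n+\ln\ln n+c+o(1).$$

Now suppose the data are exactly Poisson. By the Borel-Cantelli lemma, eventually every observation is at most $\ln n$ and every integer below $\ln n/(2\ln\ln n)$ has appeared. Under the mixture prior of Theorem 3.4, therefore,
$$\ln B_n\sim\sqrt{8an\ln\ln n/\ln n}.$$

**Geometric family.** Let $d_{i,\theta}=(1-\theta)\theta^i$ and $Q=D_\beta$, so that $\rho(\theta)=\ln\theta/\ln\beta$. Let $P_0$ have mean $m_0$ and entropy $H_0$. The geometric distribution with mean $m$ has entropy $\min_\theta\{-\ln(1-\theta)-m\ln\theta\}$. It follows that
$$t=(m_a-m_0)\ln(1/\beta),$$
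where $m_a$ is the mean of the geometric distribution with entropy $H_0+a$. For this family the choice of base measure affects the leading term.

## 4 Continuous Data

Let $D_\Theta$ be the normal family. For a density $g$ with variance $V(g)$ and entropy $H(g)=-\int g\ln g$,
$$\kappa(g)=\tfrac12\ln\{2\pi eV(g)\}-H(g).$$
We use the Dirichlet Process Mixture of Escobar and West (1995):
$$g=\int N(\mu,\sigma^2)\,dG,\qquad G\sim\mathrm{Dir}(G^*\times\omega).$$
Under $G^*$, the precision $\sigma^{-2}$ is gamma with shape $\alpha$ and rate $b$, and $\mu\mid\sigma^2\sim N(\eta,\tau^2\sigma^2)$. All hyperparameters are fixed. This is the model of Viele (2007, Section 4.1) with his outer location and scale held fixed.

**Theorem 4.1** *Let the true density $f_0$ have bounded variation, finite moments of all orders, and variance $V_0$. With $Z$ standard normal,*
$$n^\alpha R_n\to\frac\omega\alpha\,E(1+\tau^2Z^2)^\alpha\left(\frac{b}{V_0(e^{2\Delta}-1)}\right)^{\alpha}\quad\text{in probability.}$$

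Proof: See Appendix.

The assumptions hold for the normal, mixture, skew, and uniform densities in Viele's simulations. His default values are $\alpha=b=\omega=1$ and $\tau^2=10^8$. For standard normal data and $a=0.05$, the limit of $nR_n$ is then about $9.5\times10^8$.

The proof shows that this probability comes from components to which no observation is allocated. A computation of $\kappa$ from the occupied components alone would miss it.

## 5 Discussion

Evidence for and against approximate fit accumulate at different speeds. If $\kappa_0>a$ and the other conditions of Theorem 3.1 hold, the compactness argument of Lemma A.1 gives $\kappa>a$ on a neighborhood of $P_0$. Lemma A.2 then gives $\pi_n(\kappa\le a)\le e^{-cn}$ eventually.

Truncating the sample space also changes the answer. Suppose the Dirichlet Process is restricted to a finite set containing the support of $P_0$. Then each $KL(\cdot,D_\theta)$ is continuous, and Lemma A.2 gives $R_n\le e^{-cn}$ eventually. Viele argues that truncation is harmless for estimating $\kappa$. It is not harmless for the Bayes Factor, since it changes $\ln B_n$ from order $\sqrt n$ to order $n$.

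Some cases remain open. For composite families of counts we have found only the leading term of $\ln B_n$. Theorem 4.1 does not cover an improper prior on the outer location and scale, and we have not treated regression.

## Appendix - Proofs of Theoretical Results

The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. In the discrete proofs we fix a data sequence outside a null set and take $n$ large. We write $h^2(P,P')=\sum(\sqrt{p_i}-\sqrt{p_i'})^2$, which is at most $KL(P,P')$.

### Preliminary Lemmas

**Lemma A.1** *Assume (C1)–(C3). For each $\epsilon>0$ there are $\delta>0$ and $i_0$ such that $\kappa(P)>a$ whenever $\|P-P_0\|_1<\delta$ and $p_iu_i\ge t+\epsilon$ for some $i\ge i_0$.*

Proof: Otherwise there are $P_m\to P_0$, $i_m\to\infty$, and $\theta_m$ such that $p_{m,i_m}u_{i_m}\ge t+\epsilon$ and $KL(P_m,D_{\theta_m})\le a+o(1)$. By (C3) we may assume $\theta_m\to\theta$ in $\Theta_0$.

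Write the KL information as the sum of the nonnegative terms $p_i\ln(p_i/d_i)-p_i+d_i$. Keep the first $k$ terms and the term $i_m$. Since $p_{m,i_m}\to0$, the last of these is at least $(t+\epsilon)\rho(\theta)-o(1)$ by (C2). Letting $m$ and then $k$ increase gives
$$a\ge KL(P_0,D_\theta)+(t+\epsilon)\rho(\theta),$$
contrary to the definition of $t$. ∎

**Lemma A.2** *Let $P$ be a Dirichlet Process with parameter measure $n\hat P_n+\nu$, where $\nu$ has mass at most $\gamma$. Then*
$$E\exp\{nh^2(P,\hat P_n)/16\}\le2^\gamma3^{K_n}.$$

Proof: Write $p_i\propto\xi_i+\xi_i'$, with independent gamma variables of shapes $n_i$ and $\nu_i$. The inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$ in $\ell^2$ gives
$$nh^2(P,\hat P_n)\le8\sum(\sqrt{\xi_i}-\sqrt{n_i})^2+8\sum\xi_i'.$$
The Chernoff exponent of $\xi_i$ at $x$ is $x-n_i-n_i\ln(x/n_i)\ge(\sqrt x-\sqrt{n_i})^2$. Hence $\Pr\{(\sqrt{\xi_i}-\sqrt{n_i})^2>x\}\le2e^{-x}$, and so $E\exp\{(\sqrt{\xi_i}-\sqrt{n_i})^2/2\}\le3$. Finally, $E\exp(\sum\xi_i'/2)\le2^\gamma$. ∎

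We have $K_n=o(n)$ and $\hat P_n\to P_0$. The posterior mass outside any total variation neighborhood of $P_0$ is therefore exponentially small, uniformly in $\nu$.

Let $\lambda_n=\max(n^{1/3},u_{Y_1},\ldots,u_{Y_n})$. Call an integer $i$ *far* if $u_i>\lambda_n$, and *near* otherwise. Call it *active* if it is far and $p_i>u_i^{-5}$. Let $W$ be the total mass that $P$ gives to far integers. By (C1), at most $Cx$ integers have $u_i\le x$, for $x\ge1$. Hence
$$\sum_{\rm far}u_i^{-5}=O(n^{-4/3}),\qquad\sum_{\rm far}u_i^{-4}=O(1/n),\qquad\sum_{\rm far}u_i^5q_i=O(e^{-n^{1/3}/2}).\tag{1}$$

**Lemma A.3** *Assume (C1)–(C3) and $\sum p_{0i}u_i^2<\infty$. Fix $M>0$ and $0<\epsilon<t$. For all large $n$, every $P$ with $h^2(P,\hat P_n)\le M/\sqrt n$ and $\kappa(P)>a$ has an active $j$ with $Wu_j\ge t-\epsilon$.*

Proof: The moment condition gives $\lambda_n=o(\sqrt n)$. Choose $\theta$ with $a-KL(P_0,D_\theta)>(t-\epsilon/2)\rho(\theta)$, and put $L_i=\ln(1/d_{i,\theta})\le Cu_i$. The entropy of $P_0$ is at most $\sum p_{0i}L_i<\infty$.

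The following estimates are uniform over the $P$ in question. By Minkowski's inequality and the strong law,
$$\Big(\sum_{\rm near}p_iL_i\Big)^{1/2}\le\Big(\sum\hat p_iL_i\Big)^{1/2}+\big(C\lambda_nM/\sqrt n\big)^{1/2}=\Big(\sum p_{0i}L_i\Big)^{1/2}+o(1).$$
Entropy is lower semicontinuous, so $H(P)\ge H(P_0)-o(1)$. Since $KL(P,D_\theta)>a$, it follows that
$$\sum_{\rm far}p_iL_i\ge a-KL(P_0,D_\theta)-o(1).$$
By (C2) and (1), $\sum_{\rm active}p_iu_i>t-\epsilon$. The active integers have total mass at most $W$, so one of them satisfies $Wu_j\ge t-\epsilon$. ∎

### Proof of Theorem 3.1

*Lower bound on $R_n$.* Under the prior, $P=V\delta_I+(1-V)P^*$, where $V\sim\mathrm{Beta}(1,\gamma)$, $I\sim Q$, and $P^*\sim\pi$ are independent (Sethuraman 1994). Moreover $\ell_n(P)\ge(1-V)^n\ell_n(P^*)$.

Take $\delta$ and $i_0$ from Lemma A.1. Let $i\ge i_0$ and $w=(t+\epsilon)/u_i$, with $w+1/n\le\delta/4$. Restricting to $I=i$ and $w\le V\le w+1/n$ gives
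$$R_n\ge\frac cn\,q_i\,(1-w-1/n)^n\,\pi_n(\|P-P_0\|_1<\delta/2).\tag{2}$$
The last factor tends to one. By (C1) we can choose $i$ with $u_i\sim\sqrt{nt}$. As $\epsilon$ is arbitrary, $\liminf n^{-1/2}\ln R_n\ge-2\sqrt t$.

*Upper bound on $R_n$.* Suppose the second moment is finite, and take $0<\epsilon<\min(1,t)$. Let $F_n$ be the event that some active $j$ has $Wu_j\ge t-\epsilon$. Under any prior with mean $Q$, Markov's inequality gives $\pi(p_j>u_j^{-5})\le u_j^5q_j$. Therefore
$$E_\pi[(1-W)^n;F_n]\le\sum_ju_j^5e^{-u_j-n(t-\epsilon)/u_j}\le C\exp\{-2\sqrt{(1-\epsilon)(t-\epsilon)n}\}.\tag{3}$$
The last step uses $u+nx/u\ge\epsilon u+2\sqrt{(1-\epsilon)nx}$.

Let $P'$ be $P$ conditioned on the near integers. Under the Dirichlet prior, $P'$ is independent of the far masses, and the likelihood factors as $(1-W)^n\ell_n(P')$. The independence therefore persists in the posterior. The far masses have their prior law reweighted by $(1-W)^n/E_\pi(1-W)^n$, and $E_\pi(1-W)^n\to1$ by (1). Thus (3) also bounds $\pi_n(F_n)$, with a different constant.

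Since $K_n\le C\lambda_n=o(\sqrt n)$, Lemma A.2 gives
$$\pi_n(h^2(P,\hat P_n)>M/\sqrt n)\le e^{-M\sqrt n/16+o(\sqrt n)}.$$
Apply Lemma A.3 with $M$ large, and let $\epsilon$ decrease to zero.

*Infinite second moment.* By the Borel-Cantelli lemma, for each $M$ we have $u_{Y_n}>M\sqrt n$ infinitely often. The posterior is the law of $V\delta_{Y_n}+(1-V)P^*$, with independent $V\sim\mathrm{Beta}(1,n+\gamma-1)$ and $P^*\sim\pi_{n-1}$. Use Lemma A.1 with $\epsilon=1$. For those $n$, when large,
$$R_n\ge\tfrac12\Pr\{(t+1)/u_{Y_n}\le V\le\delta/4\}\ge\tfrac14e^{-2(t+1)\sqrt n/M}.$$
As $M$ is arbitrary, the result follows. ∎

### Proof of Proposition 3.2

(a) Let $i$ be large, $w=(t+2)/u_i$, and $P_1=(1-w)P_0+w\delta_i$. Let $N=\{P:KL(P_1,P)<\delta\}$. For small $\delta$, Lemma A.1 gives $\kappa>a$ on $N$. Since $p_{0k}\le p_{1k}/(1-w)$ for all $k$, we also have on $N$
$$KL(P_0,P)\le-\ln(1-w)+\frac{\delta+\|P_1-P\|_1}{1-w}\le2w.$$
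Jensen's inequality and the strong law now give $\int_N\prod_j(p_{Y_j}/p_{0Y_j})\,d\pi\ge e^{-3nw}$ eventually. The same integral over all $P$ has mean at most one, so it is eventually at most $n^2$. Finally, $w$ can be made arbitrarily small.

(b) We have $\ell_n\le\min\{e^{-nh^2(P,\hat P_n)},(1-W)^n\}$. By Lemma A.3, $\int_{\kappa>a}\ell_n\,d\pi$ is at most $e^{-M\sqrt n}$ plus the right side of (3). Divide by $\int\ell_n\,d\pi$, take $M$ large, and let $\epsilon$ decrease to zero. ∎

### Proof of Theorem 3.3

The assumptions imply (C1)–(C3), and they give $\lambda_n=n^{1/3}$ eventually. There are $m=O(n^{1/3})$ near integers, and $u_i$ is increasing on the far ones. With $P'$ as above, put
$$\kappa'=KL(P',Q),\qquad Z_n=\sqrt n(\kappa'-\hat\kappa_n).$$

**Lemma A.4** *We have $\hat\kappa_n\to\kappa_0$. Under the posterior, $Ee^{xZ_n}\to e^{x^2\sigma_0^2/2}$ for every real $x$.*

Proof: On the near integers let $\tilde p_i=(n_i+1)/(n+m)$ and $f_i=\ln(\tilde p_i/q_i)$. Then
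$$\kappa'=KL(P',\tilde P)+\sum p_i'f_i,\qquad KL(\hat P_n,\tilde P)\le m/n.$$
We use the inequality $KL(P',\tilde P)\le\{2+\ln\max_i(p_i'/\tilde p_i)\}h^2(P',\tilde P)$ (Birgé and Massart 1998, Lemma 5). With Lemma A.2 and Jensen's inequality it gives, for $x>0$,
$$E\exp\{x\sqrt n\,KL(P',\tilde P)\}\le\exp(Cm\ln n/\sqrt n)\to1.\tag{4}$$

Next, $\hat p_if_i^2\le\hat p_iu_i^2+2q_i$. This is clear when $\tilde p_i\ge q_i$. Otherwise it follows from $\hat p_i\le2\tilde p_i$ and $y\ln^2y\le1$ on $(0,1)$. The sums of these bounds converge by the strong law. Dominated convergence therefore shows that the mean and variance of $f$ under $\hat P_n$ tend to $\kappa_0$ and $\sigma_0^2$. In particular $\hat\kappa_n\to\kappa_0$.

Let $\beta_i=n_i+\gamma q_i$ and $\bar f=\sum\beta_if_i/\sum\beta_i$, with sums over near integers. Since $|f_i|\le u_i+\ln(n+m)$, we have
$$\bar f=\hat\kappa_n+o(n^{-1/2}),\qquad n^{-1}\sum\beta_i(f_i-\bar f)^2\to\sigma_0^2,\qquad\max|f_i-\bar f|=O(n^{1/3}).$$
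Write $p_i'=\xi_i/S$, where the $\xi_i$ are independent gamma variables of shapes $\beta_i$ and $S=\sum\xi_i$. For $T=n^{-1/2}\sum\xi_i(f_i-\bar f)$,
$$\ln Ee^{xT}=-\sum\beta_i\ln\{1-x(f_i-\bar f)/\sqrt n\}\to x^2\sigma_0^2/2.$$

Now $T=(S/n)\sqrt n(\sum p_i'f_i-\bar f)$, where $S$ is independent of $P'$ and $S/n\to1$ in mean. So $\sqrt n(\sum p_i'f_i-\bar f)$ is asymptotically $N(0,\sigma_0^2)$. Jensen's inequality in $S$ shows that its exponential moments are bounded. By (4) and the Cauchy-Schwarz inequality, $Z_n$ has both properties as well, which proves the lemma. ∎

Put $\Delta_n=a-\hat\kappa_n$, $u_*=\sqrt{n\Delta_n}$, and $A=a-\kappa'=\Delta_n-Z_n/\sqrt n$. As in the proof of Theorem 3.1,
$$R_n\sim E[(1-W)^n;\kappa>a].$$
Here $P'$ has its posterior law, and the far masses independently have their prior law. Also
$$\kappa=(1-W)\kappa'+(1-W)\ln(1-W)+\sum_{\rm far}p_i(u_i+\ln p_i).\tag{5}$$

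*Reduction to one active integer.* By (1), only finitely many integers are active. Let $J$ be the largest, with $u_J=0$ if there is none. Put $c_0=\sqrt\Delta/3$ and $\bar u=\max(u_J,c_0\sqrt n)$. By (1) and (5), $\kappa>a$ implies $W\bar u\ge A-C/n$, and hence
$$(1-W)^n\le2\exp\{-n\Delta_n/\bar u+|Z_n|/c_0\}.\tag{6}$$
By Lemma A.4, the event $u_J\le c_0\sqrt n$ contributes at most $e^{-(3+o(1))u_*}$.

For $u_J>c_0\sqrt n$ we use the identity
$$u+n\Delta_n/u=2u_*+(u-u_*)^2/u.$$
An integer $j$ is active with probability at most $u_j^5q_j$. Two distinct integers $i,j$ are both active with probability at most $u_i^5u_j^5q_iq_j$, because $Ep_ip_j\le q_iq_j$. Summing (6) over the values of $J$, we find that each event below contributes at most $n^Ce^{-2u_*}$ times the stated factor.

1. The event $|u_J-u_*|>n^{0.3}$ has factor $e^{-cn^{0.1}}$.
2. The event that two or more integers are active has factor $e^{-n^{1/3}/2}$, by (1).
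3. The event $|Z_n|>\ln^2n$ has factor $e^{-\ln^2n}$, by Lemma A.4.

All these contributions are negligible compared with the asserted value of $R_n$.

*The main term.* Suppose $j$ is the only active integer, $|u_j-u_*|\le n^{0.3}$, and $|Z_n|\le\ln^2n$. The estimates below are uniform over this range. Write $w=p_j$. By (1) and (5), $W=w+O(n^{-4/3})$ and $\kappa=F(w)+O(1/n)$, where
$$F(w)=(1-w)\kappa'+(1-w)\ln(1-w)+w\ln w+wu_j.$$

The function $F$ is convex, and $F(0)\to\kappa_0<a$. It crosses $a$ once, at a point $w_j\sim\sqrt{\Delta/n}$, with slope asymptotic to $u_j$. The event $\kappa>a$ therefore lies between the two events $w>w_j\pm Cn^{-3/2}$.

The equation $F(w_j)=a$ reads $A=w_j\{u_j+\ln w_j-\kappa_0-1+o(1)\}$. It gives first $nw_j/u_j=1+O(n^{-0.2})$, and then
$$nw_j=\frac{n\Delta_n}{u_j}-\frac{Z_n}{\sqrt{\Delta_n}}+1+\kappa_0+\frac12\ln\frac n\Delta+o(1).\tag{7}$$

Values $w>1/2$ contribute at most $2^{-n}$. On $[w_j/2,1/2]$ the prior density of $p_j$ is $(1+o(1))\gamma q_jw^{-1}(1-w)^{\gamma-1}$, and $(1-W)^n\sim(1-w)^n$. Given $p_j$, each other $p_i$ has mean at most $q_i/(1-q_j)$. So by (1), no other integer is active with conditional probability $1-o(1)$.

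Given $P'$, the contribution of $j$ is therefore asymptotic to
$$\gamma q_j\frac{(1-w_j)^n}{nw_j}\sim\frac\gamma n\exp\left\{-2u_*-\frac{(u_j-u_*)^2}{u_j}+\frac{Z_n}{\sqrt{\Delta_n}}-1-\kappa_0-\frac\Delta2\right\}.$$
Here we used (7) and $nw_j^2\to\Delta$.

In the range considered, $(u_j-u_*)^2/u_j=(u_j-u_*)^2/u_*+o(1)$. The spacings of the $u_j$ are asymptotic to $s(\sqrt n)=n^{o(1)}$. Hence
$$\sum_je^{-(u_j-u_*)^2/u_j}\sim\frac{\sqrt{\pi u_*}}{s(\sqrt n)}.$$
Finally, Lemma A.4 gives $E[e^{Z_n/\sqrt{\Delta_n}};|Z_n|\le\ln^2n]\to e^{\sigma_0^2/(2\Delta)}$. Multiplying these factors proves the theorem. ∎

### Proof of Theorem 3.4

We apply Lemmas A.1 and A.3 with $Q$ Poisson of mean one. Then $u_i=1+\ln i!$ and $t=\Delta$. Let $\mathcal S$ be the set of observed values, and put
$$K=K_n,\qquad T=\sum_{k\in\mathcal S}k,\qquad\Lambda=\ln(K+1+r),\qquad v_n=\sqrt{n\Lambda/\ln n}.$$
Eventually $\max_jY_j\le n^{1/5}$. So $(K+T)\ln n=o(v_n)$ and $v_n\le\sqrt n$.

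Fix a compact set $\Gamma\subset(0,\infty)$ of positive prior probability. We use the Dirichlet moment formula and the inequality $\prod n_k!/n!\ge\prod\hat p_k^{\,n_k}$. For $\gamma\in\Gamma$ and $\theta\ge1$ they give
$$E[\ell_n\mid\theta,\gamma]\ge cn^{-\gamma}(\gamma/n)^K\prod_{k\in\mathcal S}d_{k,\theta}\ge e^{-K\theta-o(v_n)}.\tag{8}$$
In particular,
$$e^{-o(v_n)}\le\int\ell_n\,d\pi\le1.\tag{9}$$

*Lower bound on $R_n$.* Let
$$i=\big\lceil\sqrt{2\Delta n/(\Lambda\ln n)}\,\big\rceil,\qquad w=(\Delta+\epsilon)/u_i,\qquad\theta_*=i/(K+1+r).$$
Then $u_i\sim\frac12i\ln n$ and $\theta_*\ge1$. Conditionally on $(\theta,\gamma)$, inequality (2) holds with $d_{i,\theta}$ in place of $q_i$, uniformly in $\theta$ and in $\gamma\in\Gamma$. By (8), (9), and Stirling's formula,
$$R_n\ge e^{-nw-o(v_n)}\int_{\theta_*}^{\theta_*+1}e^{-(K+1+r)\theta}\frac{\theta^i}{i!}\,d\theta\ge e^{-nw-i\Lambda-o(v_n)}.$$
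Here $i\Lambda\sim\sqrt{2\Delta}\,v_n$ and $nw\sim(1+\epsilon/\Delta)\sqrt{2\Delta}\,v_n$. Now let $\epsilon$ decrease to zero.

*Upper bound on $R_n$.* By (9), the set $h^2(P,\hat P_n)>M/\sqrt n$ has posterior probability at most $e^{-M\sqrt n+o(v_n)}$. This is negligible for large $M$. By Lemma A.3 it remains to bound $\pi_n(F_n)$.

Separate one factor $p_k/\hat p_k\le np_k$ for each $k\in\mathcal S$, and apply $x\le e^{x-1}$ to the remaining factors. This gives
$$\ell_n\le(en)^Ke^{-nW}\prod_{k\in\mathcal S}p_k.$$
For $j\notin\mathcal S$, the Dirichlet moment formula gives
$$E\Big[p_j\prod_{k\in\mathcal S}p_k\,\Big|\,\theta,\gamma\Big]\le d_{j,\theta}\prod_{k\in\mathcal S}d_{k,\theta},$$
whatever the value of $\gamma$. The integral of the right side against $re^{-r\theta}$ is
$$\frac{r\,(T+j)!}{j!\prod_{k\in\mathcal S}k!}\,(K+1+r)^{-(T+j+1)}\le(T+j)^Te^{-j\Lambda}.$$
The indicator that $j$ is active is at most $u_j^5p_j$. Therefore
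$$\pi_n(F_n)\le e^{o(v_n)}\sum_{j\ge1}u_j^5(T+j)^T\exp\{-j\Lambda-n(\Delta-\epsilon)/u_j\}.$$

The terms with $j>\sqrt n\ln n$ sum to $O(e^{-c\sqrt n\ln n})$. For the other terms, $u_j^5(T+j)^T=e^{o(v_n)}$ and $u_j\le(\frac12+o(1))j\ln n$. Thus
$$j\Lambda+n(\Delta-\epsilon)/u_j\ge\{\sqrt{8(\Delta-\epsilon)}-o(1)\}v_n.$$
Letting $\epsilon$ decrease to zero completes the proof. ∎

### Proof of Theorem 4.1

By translation we may take $\eta=0$. Say that an event holds *with high probability* if its complement has posterior probability $o_P(n^{-\alpha})$. The moment assumption gives $y_n=1+\max_{j\le n}|Y_j|=n^{o(1)}$ almost surely.

Introduce the latent parameters $\vartheta_j=(\mu_j,\sigma_j^2)$ of the observations. Their ties partition the sample into blocks. Given the $\vartheta_j$,
$$G=(1-W)G_1+WG_2,\qquad G_1=\sum_jU_j\delta_{\vartheta_j}.$$
Here $U$ is uniform on the simplex, $W\sim\mathrm{Beta}(\omega,n)$, and $G_2\sim\mathrm{Dir}(G^*\times\omega)$, all independent. Write $g=(1-W)g_1+Wg_2$ correspondingly. With high probability $W\le n^{-1/2}$.

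Steps 1–3 show that the first two moments and the entropy of $g_1$ are close to those of $f_0$ with high probability. Steps 1 and 3 use the prior mass and testing method of Ghosal, Ghosh, and van der Vaart (2000). Step 4 finds the effect of $g_2$.

**Step 1: the marginal likelihood.** Let $\zeta=1/\lceil n^{1/8}\rceil$. Divide $[-1/\zeta,1/\zeta]$ into $2\zeta^{-3}$ intervals $I_k$ of length $\zeta^2$, and put
$$A_k=\{\mu\in I_k,\ \zeta\le\sigma\le\zeta+\zeta^2\},\qquad A_0=\{|\mu|\le1,\ 1\le\sigma\le2\}.$$
Each of these sets has $G^*$ mass at least $\exp(-C\zeta^{-4})$.

Represent the prior $G$ as a normalized gamma process $\xi$. Consider the event that $\xi(A_k)-P_0(I_k)\in[\zeta^4,2\zeta^4]$ for all $k\ge1$, that $\xi(A_0)\in[\zeta,2\zeta]$, and that the remaining mass is at most $\zeta$. By independence, its probability is at least $\exp(-C\zeta^{-7})$.

On this event $g(y)\ge c\zeta e^{-y^2}$, and $g$ is within $C\zeta$ in $L_1$ of $f_0*N(0,\zeta^2)$. Bounded variation then gives $\|g-f_0\|_1\le C\zeta$. Since $f_0$ is bounded, the Cauchy-Schwarz inequality gives
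$$\int f_0\ln^+(f_0/g)\le\int(f_0-g)^+\{1+\ln^+(f_0/g)\}\le C\sqrt\zeta\ln(1/\zeta).$$
By Jensen's and Markov's inequalities, with probability tending to one,
$$\int\prod_j(g/f_0)(Y_j)\,d\pi\ge\exp(-n^{0.95}).\tag{10}$$

Consequently, an event of prior probability $O(e^{-2n^{0.95}})$ has posterior probability $O_P(e^{-n^{0.95}})$. The number $K$ of blocks has prior moment
$$E2^K=\prod_{j=0}^{n-1}\{1+\omega/(\omega+j)\}\le Cn^\omega.$$
Thus $K\le3n^{0.95}$ with high probability.

**Step 2: moments of the occupied components.** Given the data and the partition, the parameters of the blocks $B$ are independent. The precision $\sigma_B^{-2}$ is gamma with shape $\alpha+|B|/2$ and rate between $b$ and $b+|B|y_n^2/2$. Given $\sigma_B$, the mean $\mu_B$ is normal, with center in $[-y_n,y_n]$ and variance at most $\sigma_B^2$.

With high probability, therefore, all $\sigma_B\ge1/n$. For $X_B=\mu_B^2+\sigma_B^2$ we have, uniformly in $B$,
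$$EX_B^p\le C_py_n^{2p}=n^{o(1)}\qquad\text{whenever }p<\alpha+|B|/2.\tag{11}$$

Fix $\delta\in(0,1)$ with $(\alpha+\frac14)(1+\delta)<\alpha+\frac12$, and put $\nu=0.01\delta$. We claim that, with high probability,
$$n^{-1}\sum_B|B|X_B^{1+\delta}\le n^{\nu/2}.\tag{12}$$
Choose $p\ge1$ with $p\nu/4>\alpha$, and choose $n_0>2p(1+\delta)$. By (11) and Jensen's inequality, the part of (12) from blocks of size at least $n_0$ has $p$th moment $n^{o(1)}$. It is thus at most $n^{\nu/4}$ with high probability.

Let $N$ be the number of smaller blocks. The posterior weight of a partition is proportional to $\prod_B\omega(|B|-1)!\,m(Y_B)$, where $m$ is a multivariate $t$ density. For blocks of bounded size, $n^{-o(1)}\le m(Y_B)\le C$.

Fix $k\ge2$. Merging $k$ small blocks into one multiplies the weight by at least $n^{-o(1)}$. Any given partition results from at most $C_kn$ such mergers. Summing over partitions gives the posterior bound
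$$E\binom Nk\le n^{1+o(1)}.$$
Since $k$ is arbitrary, Jensen's inequality shows that every fixed moment of $N$ is at most $n^{o(1)}$.

With $p'=\alpha+\frac14$, (11) now gives
$$E\Big(\sum_{|B|<n_0}X_B^{1+\delta}\Big)^{p'}\le n^{o(1)}EN^{p'+1}\le n^{o(1)}.$$
The sum is therefore at most $n$ with high probability, and (12) follows.

Also $\max_jU_j\le n^{\nu/2-1}$ with high probability. Combining this with (12), we have with high probability
$$\max_BX_B\le n^2,\qquad\int|y|^{2+2\delta}g_1\le Cn^\nu.\tag{13}$$

**Step 3: convergence of $g_1$.** With high probability, $g$ is within $2n^{-1/2}$ in $L_1$ of a mixture of at most $3n^{0.95}$ normals having $|\mu|\le n$ and $1/n\le\sigma\le n$. Discretizing the weights and parameters covers all such $g$ by $\exp(Cn^{0.95}\ln n)$ balls of radius $3n^{-1/2}$.

Consider a ball with center $g'$ that meets $\{\|g-f_0\|_1>n^{-0.02}\}$. Test $f_0$ against it using the empirical frequency of $\{f_0>g'\}$. By Hoeffding's inequality, both error probabilities are at most $e^{-cn^{0.96}}$. Combining these tests with (10) shows that $\|g_1-f_0\|_1\le2n^{-0.02}$ with high probability. Hölder's inequality and (13) then give
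$$\int(1+y^2)|g_1-f_0|\le n^{-c}.\tag{14}$$

Both densities are at most $n$. Integrate the derivative of $x\ln x$ separately above and below a level $z\in(0,1]$. This gives
$$|g_1\ln g_1-f_0\ln f_0|\le|g_1-f_0|\{1+\ln n+\ln(1/z)\}+C\sqrt z.$$
Take $z=n^{-1}(1+y^2)^{-2}$ and use (14). Then $H(g_1)=H(f_0)+o(1)$ with high probability.

**Step 4: the unoccupied components.** Write $WG_2=\xi/(|\xi|+S)$. Here $\xi$ is a gamma process with parameter $\omega G^*$ and total mass $|\xi|$, and $S$ is an independent gamma variable of shape $n$. Let $X=\int(\mu^2+\sigma^2)\,d\xi$.

Under $G^*$ we have $\mu^2+\sigma^2=\sigma^2(1+\tau^2Z^2)$. Its tail probability at $x$ is bounded by, and asymptotic to,
$$b^\alpha E(1+\tau^2Z^2)^\alpha x^{-\alpha}/\Gamma(\alpha+1).$$
By dominated convergence, the Lévy measure of $X$ has tail
$$\omega\int_0^\infty G^*(\mu^2+\sigma^2>x/v)\,v^{-1}e^{-v}\,dv\sim c_1x^{-\alpha},\qquad c_1=\frac\omega\alpha\,b^\alpha E(1+\tau^2Z^2)^\alpha.$$

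An infinitely divisible law on $[0,\infty)$ whose Lévy measure has a regularly varying tail is tail equivalent to that measure (Embrechts, Goldie, and Veraverbeke 1979). Hence $\Pr(X>x)\sim c_1x^{-\alpha}$. Moreover, $(|\xi|+S)/n$ deviates from one by a fixed amount with exponentially small probability. Thus $M=W\int y^2g_2=X/(|\xi|+S)$ satisfies
$$n^\alpha\Pr(M>x)\to c_1x^{-\alpha}\qquad\text{for every }x>0.\tag{15}$$
In particular, $M\le n^{1/4}$ with high probability. In that case $|W\int y\,g_2|\le\sqrt{WM}\le n^{-1/8}$, and (14) gives
$$V(g)=V_0+M+o(1).$$

The difference $H(g)-(1-W)H(g_1)-WH(g_2)$ lies between zero and the entropy of a Bernoulli($W$) variable. Concavity of entropy and the maximum entropy property of the normal give
$$-\tfrac12\int\sigma^{-2}\,dG_2\le H(g_2)\le\tfrac12\ln(2\pi eM/W).$$
The integral on the left has moments of all orders, so it is at most $n^{1/4}$ with high probability. Hence $WH(g_2)=o(1)$ and $H(g)=H(f_0)+o(1)$ with high probability.

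We have shown that, with high probability,
$$\kappa(g)=\kappa_0+\tfrac12\ln(1+M/V_0)+o(1).$$
The theorem follows by applying (15) at points on either side of $x=V_0(e^{2\Delta}-1)$. ∎
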